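# How Small Can a Learned Ambiguity Set Be? Minimax Bounds for Systems with Exogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small a 1-Wasserstein ambiguity set can be when $p$ linear parameters of a system and the law of its additive disturbance are learned from the same $T$ transitions. The disturbances are i.i.d., zero-mean and sub-Gaussian, the state dimension $n$ is fixed, and the regressors are exogenous. In the worst case, sets centered at least-squares residuals pay $\sqrt{p/T}$ on top of the usual sampling error. We exhibit regressors for which every valid ambiguity set, at every control, pays order $\sqrt{p/(T\ln p)}$, and a Lipschitz loss for which every controller has regret of that order. For these regressors, no set shrinks at all if $p\le T\le 2p$. If $T\ge(2+\eta)p$ with $\eta>0$ fixed, a deconvolution estimator matches the lower bound uniformly over exogenous regressors, provided that $n\le2$ or that $p$ lies outside $(T^{1-2/n},T^{1-2/n+\eta})$. The control enters the optimal radius through an explicit additive term. In particular, for large $p$, slightly more than two transitions per parameter suffice to learn the disturbance law, although residuals can be inconsistent in that regime.

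## I. Introduction

Distributionally Robust Optimization (DRO) protects a decision against all distributions in an ambiguity set built from data. Wasserstein balls are a common choice, because they lead to tractable problems and their radius can be calibrated by concentration inequalities [3], [4]. In a dynamical system, however, the disturbances are not measured. They have to be inferred through a model that is itself learned. Li, Fooladivanda and Martínez [1], [2] do this for dynamics with $p$ unknown linear parameters. Their radius $\hat\epsilon$ is a sampling term plus a control-dependent learning term, and it contributes $2L\hat\epsilon$ to their regret bound for an $L$-Lipschitz loss. The learning term comes from a triangle inequality, which raises the question of how much of it a better construction could remove.

*Literature Review.* The same triangle inequality underlies residuals-based DRO [5, Lemmas 3 and 4] and ambiguity sets built from estimated states [6]. With least squares, it charges $\sqrt{p/T}$ for the error in the residuals, even when the mean of the next state is known exactly. In Statistics, Bickel and Freedman [7] showed that residuals can misrepresent the error law when $p/T$ does not vanish, and Mammen [8] analyzed their bias. El Karoui and Purdom [9] proposed to deconvolve leave-one-out residuals, using a Gaussian approximation that relies on a random design. For smooth error densities and smooth regression functions, residuals are known to lose nothing [10].

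Models with repeated measurements go back to Neyman and Scott [11]. They can be identified and estimated when the characteristic functions have no zeros [12], [13]. Wasserstein deconvolution with a known Gaussian error has a logarithmic minimax rate [14]. The recent work [15] treats the complementary problem of learning the law of the regression coefficients. To our knowledge, the minimax Wasserstein rate for the disturbance law under arbitrary fixed regressors has not been determined, nor has the number of observations per parameter that consistency requires.

*Statement of Contributions.* We work with i.i.d. sub-Gaussian disturbances, exogenous regressors and a fixed state dimension.

1. We construct a system in the class of [1] for which every valid ambiguity set has diameter at least of order $\sqrt{p/(T\ln p)}$. For a suitable Lipschitz loss, the regret of every controller has the same lower bound. When $p\le T\le2p$, both bounds become constants.
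2. For $T\ge(2+\eta)p$, we give an estimator that needs no conditioning, boundedness or randomness of the regressors, and no smoothness of the disturbance law. Its worst-case error matches the lower bound for $n\le2$, and for $n\ge3$ outside a range of $p$ just above $T^{1-2/n}$.

Thus, in these regimes and wherever it dominates the sampling error, the $\sqrt{p/T}$ term can be improved by a factor of order $\sqrt{\ln p}$ and by no more. The critical ratio $T/p$ for learning the disturbance law is $2$. Our results concern statistical accuracy, and we do not claim that the estimator is computationally efficient.

## II. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. The $n\times n$ blocks of a matrix $A$ are $A_{kj}$. The closed ball of radius $R$ about the origin is $\mathbb B_R$, and $\operatorname{avg}$ is an arithmetic mean.

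Let $\mathcal M$ be the set of probability measures on $\mathbb R^n$ with a finite first moment. For a signed measure $\nu$ of zero mass, $\|\nu\|_*$ is the supremum of $\int f\,d\nu$ over 1-Lipschitz functions $f$. The Wasserstein distance is $d_W(P,Q):=\|P-Q\|_*$. The Fourier transform is $\mathcal F\nu(\xi):=\int e^{\mathrm i\xi^\top x}\nu(dx)$. We define

$$\mathcal Q:=\{Q\in\mathcal M \mid \mathbb E_Q\, e^{a^\top w}\le e^{\|a\|^2/2}\ \text{ for all } a\in\mathbb R^n\}.$$

This set is compact under $d_W$, and its elements have zero mean. The sampling rate is

$$\epsilon_1(T):=T^{-1/2},\qquad \epsilon_2(T):=\sqrt{\ln(eT)/T},\qquad \epsilon_n(T):=T^{-1/n}\quad(n\ge3).$$

Positive constants $c,C$ may change from line to line. They depend only on $n$ and on the margin $\eta$, as do the constants implicit in $\asymp$.

## III. Problem Statement, Motivation, and Reduction to the Disturbance Law

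Consider the system

$$x_{k+1}=f_0(k,x_k,u_k)+\Phi(k,u_k)\,\alpha+w_k,\qquad x_k\in\mathbb R^n. \tag{1}$$

The map $f_0$ is known, the columns of $\Phi(k,u)\in\mathbb R^{n\times p}$ are known basis functions, and $\alpha\in\mathbb R^p$ is unknown. We observe the transitions $k=1,\dots,T$ and then choose $u=u_{T+1}\in\mathcal U$. Let $P(u)$ be the conditional law of the next state. For a loss $\ell$, the regret of $u$ is

$$\mathbb E_{P(u)}\,\ell(u,x)-\inf_{v\in\mathcal U}\mathbb E_{P(v)}\,\ell(v,x).$$

The following assumptions hold unless we say otherwise.

**Assumption III.1 (Sub-Gaussian disturbances).** The $w_k$ are i.i.d. with an unknown law $Q\in\mathcal Q$.

**Assumption III.2 (Exogenous regressors).** The matrices $\Phi_k:=\Phi(k,u_k)$, $k\le T$, are deterministic.

**Remark III.1 (On the assumptions).** For a sub-Gaussian parameter $\sigma$ other than one, all distances below are multiplied by $\sigma$. Assumption III.2 covers open-loop experiments and time-dependent forcing. The model of [1] also allows the basis functions to depend on the state. Our lower bound applies to that larger class, but Section VI shows that the upper bound cannot extend to it.

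**Example 1 (Actuator calibration).** A scalar plant $x_{k+1}=\alpha^\top u_k+w_k$ has $p$ actuators with unknown gains. They are tested one at a time, in cyclic order, and are then used together.

**Example 2 (Asset returns).** A return follows $x_{k+1}=x_k+a(k)+w_k$, as in the allocation problem of [1]. The unknown trend $a$ is constant on each of $p$ known periods of equal length.

### A. Minimax radii

The data amount to $y_k:=x_{k+1}-f_0(k,x_k,u_k)=\Phi_k\alpha+w_k$. We stack them as $y=\Phi\alpha+w$, with $\Phi\in\mathbb R^{nT\times p}$, and put $\Psi(u):=\Phi(T+1,u)$.

Given $u$, an ambiguity set is any data-dependent subset of $\mathcal M$. It is *valid at level* $\beta$ if it contains $P(u)$ with probability at least $1-\beta$ for all $(\alpha,Q)$. The best achievable errors of a center are

$$r(\Phi,u):=\inf_{\hat P}\sup_{\alpha,Q}\mathbb E\,d_W(\hat P,P(u)),\qquad r(\Phi):=\inf_{\hat Q}\sup_{\alpha,Q}\mathbb E\,d_W(\hat Q,Q),$$

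where the infima run over all estimators. Two routine lemmas isolate the question. Proofs are collected in the Appendix.

**Lemma III.1 (Role of the control).** *Let $\lambda(u):=\|\Psi(u)\Phi^+\|_F$ if $\ker\Phi\subseteq\ker\Psi(u)$, and $\lambda(u):=\infty$ otherwise. Then*

$$\tfrac14\big(r(\Phi)+\lambda(u)\big)\le r(\Phi,u)\le r(\Phi)+\lambda(u).$$

**Lemma III.2 (Baseline bounds).** *The empirical measure $Q_N$ of $N$ samples from $Q\in\mathcal Q$ satisfies $\mathbb E\,d_W(Q_N,Q)\le C\epsilon_n(N)$. For every $\Phi$,*

$$c\,\epsilon_n(T)\le r(\Phi)\le C\epsilon_n(T)+\sqrt{p/T},$$

*and the empirical measure of the least-squares residuals achieves the upper bound.*

The term $\lambda(u)$ is the error in predicting the mean, and $\epsilon_n(T)$ is the error that remains when $\alpha$ is known. It remains to decide how much of $\sqrt{p/T}$ is needed.

## IV. A Lower Bound for All Ambiguity Sets and Controllers

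Let $e_i$ denote coordinate vectors. We use the *cyclic regressors*

$$\Phi_k=e_1e_{i(k)}^\top,\qquad i(k)\equiv k \pmod p. \tag{2}$$

They arise in Example 1. They can also be realized by bounded Lipschitz basis functions of time alone, in which case no choice of past inputs provides further information.

**Theorem IV.1 (Unavoidable ambiguity and regret).** *Let $T\ge p\ge1$, let $\Phi$ be given by (2), and set*

$$s:=1\ \text{ if } T\le2p,\qquad s:=\pi\sqrt{\frac{p}{3T\ln(1600p)}}\ \text{ if } T>2p.$$

1. *We have $r(\Phi)\ge s/5$.*
2. *Fix any $\Psi$ and $u$, and any ambiguity set valid at level $\beta$. For some $(\alpha,Q)$, its $d_W$-diameter is at least $s/4$ with probability at least $0.99-2\beta$.*
3. *Let $f_0=0$, $\Psi=0$ and $\mathcal U=[-1,1]$. There is a loss, linear in $u$ and 1-Lipschitz in $x$, such that every controller has, for some $(\alpha,Q)$, regret at least $s/4$ with probability at least $0.49$.*

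*Idea of the Proof.* For $T>2p$, we compare discrete Gaussians on $s\mathbb Z$ and on $s\mathbb Z+s/2$. If $\alpha$ were known, one sample would tell them apart. An unknown $\alpha_i$ absorbs the offset, so the only evidence is the position of the lattice relative to its Gaussian envelope. A group of $T/p$ samples locates the envelope to within $\sqrt{p/T}$. By Poisson summation, its evidence is then exponentially small in $p/(Ts^2)$. This is the smoothing phenomenon for lattice Gaussians [16]. Adding up the $p$ groups produces the logarithm.

**Remark IV.1 (On the loss).** In part 3, the mean of the next state is known and the control has no effect on the system. The loss satisfies the Lipschitz assumption of [1]. It is not convex in $x$, and we make no claim about the optimal regret for that narrower class.

## V. A Matching Construction

Assume that $T\ge(2+\eta)p$. A residual is a disturbance plus an estimation error, so we would like to deconvolve that error. There are two obstacles. The law of the error depends on the unknown $Q$, and its characteristic function may vanish. Step 1 deals with the first, and Steps 2 and 3 with the second. Fix a frequency cutoff $R\ge1$.

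**Step 1: (Pilot estimate).** Let $H:=\Phi\Phi^+$ and $\Pi:=I-H$. Since $\operatorname{tr}H\le p$, the set

$$\mathcal K:=\{k \mid \operatorname{tr}H_{kk}\le 1/(2+\eta/2)\}$$

omits at most $(2+\eta/2)p$ indices. Hence $|\mathcal K|\ge cT$. For $k\in\mathcal K$, the leave-one-out residual is

$$\rho_k:=\Pi_{kk}^{-1}(\Pi y)_k=w_k+\sum_{j\ne k}B_{kj}w_j,\qquad B_{kj}:=\Pi_{kk}^{-1}\Pi_{kj}.$$

From $\Pi^2=\Pi$ we obtain

$$\sum_{j\ne k}B_{kj}B_{kj}^\top=\Pi_{kk}^{-1}-I\preceq\frac{1}{1+\eta/2}\,I. \tag{3}$$

So $w_k$ outweighs all the other disturbances in $\rho_k$ together. This is where the ratio $2$ enters.

For $Q'\in\mathcal Q$, let $\mathcal R(Q')$ be the average over $k\in\mathcal K$ of the laws of $\rho_k$ when the disturbances have law $Q'$. The pilot estimate is

$$\tilde Q\in\operatorname*{argmin}_{Q'\in\mathcal Q}\int_{\mathbb B_{4R}}\Big|\mathcal F\mathcal R(Q')(\xi)-\operatorname*{avg}_{k\in\mathcal K}e^{\mathrm i\xi^\top\rho_k}\Big|^2d\xi .$$

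Here and below, measurable minimizers exist by compactness and continuity.

**Lemma V.1 (Accuracy of the pilot).** *There is a random variable $Z$ with $\mathbb EZ\le Ce^{CR^2}p^{-c}$ such that*

$$\Big|\prod_j\mathcal F\tilde Q(L_j^\top\xi)-\prod_j\mathcal FQ(L_j^\top\xi)\Big|\le Z$$

*for all $\xi\in\mathbb B_R$ and all finite families of $n\times n$ matrices with $\sum_jL_jL_j^\top\preceq I$.*

The pilot is accurate enough when $T<512p$. For larger $T$ we refine it.

**Step 2: (Two independent predictions).** The next lemma extends the leverage-exchange argument of [18] to pairs of rows.

**Lemma V.2 (Splitting the data).** *Let $T\ge512p$ and $h:=171p/T$. There are disjoint sets $\mathcal I,\mathcal J_1,\mathcal J_2\subseteq\{1,\dots,T\}$ with $|\mathcal I|\ge T/8$, and block matrices $A^{(l)}=(A^{(l)}_{kj})_{k\in\mathcal I,j\in\mathcal J_l}$, all depending only on $\Phi$, such that for $k\in\mathcal I$ and $l=1,2$,*

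$$\Phi_k=\sum_{j\in\mathcal J_l}A^{(l)}_{kj}\Phi_j,\qquad \sum_{j\in\mathcal J_l}\|A^{(l)}_{kj}\|_F^2\le h,\qquad \|A^{(l)}\|^2\le C\sqrt p .$$

For $k\in\mathcal I$ and $\theta\in[0,1]$, define the observable residual

$$\rho_{k,\theta}:=y_k-\theta\sum_{j\in\mathcal J_1}A^{(1)}_{kj}y_j-(1-\theta)\sum_{j\in\mathcal J_2}A^{(2)}_{kj}y_j=w_k+\sqrt h\,z_{k,\theta}.$$

Here $z_{k,\theta}:=\theta z_k^{(1)}+(1-\theta)z_k^{(2)}$ and $z_k^{(l)}:=-h^{-1/2}\sum_jA^{(l)}_{kj}w_j$. These vectors have laws in $\mathcal Q$ and are independent of $(w_k)_{k\in\mathcal I}$.

**Step 3: (Deconvolution).** Let $\chi^{Q'}_{k,\theta}$ be the characteristic function of $z_{k,\theta}$ when the disturbances have law $Q'$. It may have zeros, but averaging over $\theta$ removes them.

**Lemma V.3 (No frequency is lost).** *For all $Q'\in\mathcal Q$ and $\xi\in\mathbb R^n$,*

$$\Gamma^{Q'}(\xi):=\operatorname*{avg}_{k\in\mathcal I}\int_0^1|\chi^{Q'}_{k,\theta}(\xi)|^2d\theta\ge e^{-224\|\xi\|^2}.$$

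Fix a smooth, real, even function $\omega$ that equals $1$ on $\mathbb B_{1/2}$ and vanishes outside $\mathbb B_1$. Define a real signed measure $\mu_{Q'}$ of mass one by

$$\kappa^{Q'}_{k,\theta}(\xi):=\omega(\xi/R)\,\frac{\overline{\chi^{Q'}_{k,\theta}(\xi)}}{\Gamma^{Q'}(\xi)},\qquad \mathcal F\mu_{Q'}(\xi):=\operatorname*{avg}_{k\in\mathcal I}\int_0^1e^{\mathrm i\xi^\top\rho_{k,\theta}}\,\kappa^{Q'}_{k,\theta}(\sqrt h\,\xi)\,d\theta .$$

**Estimation Procedure.** Put

$$q:=\min\{p,\ T(p/T)^{n/2}\},$$

and let $c_1>0$ be the constant chosen in the proof of Theorem V.1.

1. If $c_1\ln q<1$, return the empirical measure of the least-squares residuals.
2. Otherwise set $R^2=c_1\ln q$ and compute $\tilde Q$. If $T<512p$, return $\tilde Q$.
3. Otherwise return a minimizer of $\|\mu_{\tilde Q}-Q'\|_*$ over $Q'\in\mathcal Q$.

**Theorem V.1 (Achievable radius).** *Let Assumptions III.1 and III.2 hold, with $T\ge(2+\eta)p$. For all $\Phi$, $\alpha$ and $Q$, the output $\hat Q$ satisfies*

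$$\mathbb E\,d_W(\hat Q,Q)\le\bar\epsilon:=C\left(\epsilon_n(T)+\sqrt{\frac{p}{T\ln(2+q)}}\right).$$

*For each given $u$, the Wasserstein ball of radius $(\bar\epsilon+\lambda(u))/\beta$, centered at the translate of $\hat Q$ by $f_0(T+1,x_{T+1},u)+\Psi(u)\Phi^+y$, is valid at level $\beta$.*

We have not optimized the dependence on $\beta$. Combining the upper and lower bounds gives the main result.

**Corollary V.1 (Minimax rate and critical ratio).** *Let Assumptions III.1 and III.2 hold. Suppose that $T\ge(2+\eta)p$, and that $n\le2$, or $p\le T^{1-2/n}$, or $p\ge T^{1-2/n+\eta}$. Then*

$$\sup_\Phi r(\Phi)\asymp\epsilon_n(T)+\sqrt{\frac{p}{T\ln(2+p)}}. \tag{4}$$

*Moreover, fix any $n$, and let $p\to\infty$ with $T/p\to\tau\in(1,\infty)$. If $\tau<2$, then $\sup_\Phi r(\Phi)$ is eventually at least $1/5$. If $\tau>2$, it has exact order $1/\sqrt{\ln p}$.*

## VI. Examples

### A. Actuator calibration

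In Example 1, let $N=T/p\ge3$ be an integer. Then $\lambda(u)=\|u\|\sqrt{p/T}$, and our results give

$$r(\Phi,u)\asymp\sqrt{\frac pT}\left(\|u\|+\frac1{\sqrt{\ln(2+p)}}\right).$$

At the uniform input $u=(1/p,\dots,1/p)$, both $\lambda(u)$ and $\epsilon_1(T)$ equal $T^{-1/2}$. The optimal radius exceeds them by a factor of order $\sqrt{p/\ln(2+p)}$.

Least-squares residuals do not achieve the optimal rate for $Q$. Take $Q$ uniform on $\{\pm1\}$. Each residual is at distance $|\bar w|$ from this set, where $\bar w$ is the mean of the $N$ disturbances in its group. By Khintchine's inequality, the expected Wasserstein error is at least $\sqrt{p/(2T)}$. With three tests per actuator, this stays above $0.4$ as $p\to\infty$, while the error of $\hat Q$ tends to zero. With two tests, no estimator is uniformly consistent.

### B. Asset returns

After reordering time, Example 2 has the regressors (2), so the same conclusions hold for its disturbance law. If the next transition shares the trend of the last period, then $\lambda=\sqrt{p/T}$. By Lemma III.1, this term determines the order of the radius for the next state.

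### C. State-dependent basis functions

A standard Gaussian conditioning shows that Assumption III.2 cannot simply be dropped. Take the basis functions $x$ and $2^k$. Let $x_0=0$ and $x_{k+1}=2x_k+w_k$, with $w_k\sim\mathcal N(0,1)$. Define

$$X:=\sum_{j\ge0}2^{-j-1}w_j,\qquad w_k':=w_k-\tfrac34\sum_{j\ge k}2^{k-j}w_j .$$

The variable $w'_k$ has law $\mathcal N(0,1/4)$ and is independent of $(X,w_0,\dots,w_{k-1})$. Hence the $w'_k$ are i.i.d. and independent of $X$. They satisfy

$$x_{k+1}=\tfrac12x_k+\tfrac32X\,2^k+w'_k.$$

The trajectory is therefore also a mixture of trajectories with disturbance law $\mathcal N(0,1/4)$. No estimator of $Q$ is uniformly consistent here, although $p=2$.

## VII. Conclusions

For worst-case exogenous regressors, learning the dynamics adds a term to the ambiguity radius that no center, shape or control removes. In the regimes of Corollary V.1, this term has order $\sqrt{p/(T\ln p)}$, and two transitions per parameter is the critical ratio for learning the disturbance law. We have not determined the rate when $T>2p$ and $T/p\to2$. For $n\ge3$ and $p$ just above $T^{1-2/n}$, our bounds may differ by a factor of order up to $\sqrt{\ln p}$. Efficient computation and stable closed-loop systems are left open.

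## Appendix

### A. Analytic tools

**Lemma A.1 (Entire functions).** *Let $F$ be entire.*

*(a) If $|F|\le M$ on $\{|z|\le2a\}$ and $|F|\le\zeta$ on a diameter of this disc, then $|F|\le\zeta^{1/3}M^{2/3}$ on $\{|z|\le a\}$.*

*(b) If $F(0)=1$ and $|F|\le e^K$ on $\{|z|\le4\}$, then $\int_0^1\ln|F(t)|\,dt\ge-7K$.*

*Proof.* (a) We may assume $\zeta\le M$. In the upper unit half-disc, the harmonic measure of the diameter is $1-\frac2\pi\arg\frac{1+z}{1-z}$. For $|z|\le1/2$, it is at least $1-\frac2\pi\arctan\frac43>\frac13$. After rotating and scaling, apply the two-constants theorem [21] in each half-disc.

(b) By Jensen's formula, $F$ has at most $K/\ln2$ zeros $a_j$ in $\{|z|<2\}$, counted with multiplicity. Write

$$F(z)=G(z)\prod_j\frac{2(z-a_j)}{4-\bar a_jz}.$$

In that disc, $G$ has no zeros, $|G|\le e^K$ and $|G(0)|\ge1$. Harnack's inequality for $K-\ln|G|$ gives $\ln|G|\ge-2K$ on $[0,1]$. On $[0,1]$, the $j$th factor has modulus at least $|t-a_j|/3$, so its logarithm integrates to at least $-1-\ln6$. Finally, $2+(1+\ln6)/\ln2<7$. ∎

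**Lemma A.2 (Variance of a dependent average).** *Let $z_k=\sum_jB_{kj}w_j$, $k=1,\dots,N$, where $\sum_j\|B_{kj}\|_F^2\le2n$ for each $k$. For complex constants $|c_k|\le1$, the average $S:=\operatorname{avg}_kc_ke^{\mathrm i\xi^\top z_k}$ satisfies*

$$\mathbb E|S-\mathbb ES|^2\le C(1+\|\xi\|)^4\,\|B\|^2/N.$$

*Proof.* View $S$ as a function of $w$. Then $\|\nabla S\|^2\le\|\xi\|^2\|B\|^2/N$. Its Hessian in $w_j$ has norm at most $\|\xi\|^2b_j$, where $b_j:=\operatorname{avg}_k\|B_{kj}\|_F^2$.

Let $S_j$ and $G_j$ be the values of $S$ and $\nabla_{w_j}S$ when $w_j$ is replaced by $0$. They are independent of $w_j$, and

$$|S-S_j|\le\|G_j\|\|w_j\|+\|\xi\|^2b_j\|w_j\|^2,\qquad \|G_j\|\le\|\nabla_{w_j}S\|+\|\xi\|^2b_j\|w_j\|.$$

The Efron–Stein inequality [22] bounds the variance by

$$\sum_j\mathbb E|S-S_j|^2\le C\,\mathbb E\|\nabla S\|^2+C\|\xi\|^4\sum_jb_j^2.$$

To conclude, use $b_j\le n\|B\|^2/N$ and $\sum_jb_j\le2n$. ∎

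**Fourier estimates.** Set $m:=n+2$. For a smooth, compactly supported $g$, let $\check g$ be its inverse Fourier transform, and define the Sobolev norms by $\|g\|_{H^a}^2:=\int(1+\|x\|^2)^a|\check g|^2dx$. For integer $a$, this is equivalent to the sum of the squared $L^2$ norms of the derivatives of $g$ up to order $a$.

Let $\mu\in\mathcal M$ and $b>0$, and suppose $g(0)=0$. If a real signed measure $\nu$ has transform $\mathcal F\mu(\xi)\,g(b\xi)$, then

$$\|\nu\|_*\le b\int\|x\|\,|\check g|\,dx\le Cb\,\|g\|_{H^m}\le Cb\,\|g\|_{L^2}^{1/2}\|g\|_{H^{2m}}^{1/2}. \tag{5}$$

The first inequality follows from $\int f\,d\nu=\iint[f(v+bx)-f(v)]\,\check g(x)\,dx\,\mu(dv)$, and the other two from Cauchy–Schwarz. In the same way,

$$\mathcal F\nu(\xi)=\mathcal F\mu(\xi)\,\omega(b\xi)\quad\Longrightarrow\quad\|\nu-\mu\|_*\le Cb. \tag{6}$$

**Convention.** We write $C_R$ for any constant of the form $Ce^{CR^2}$. A random variable $Y\ge0$ is *small* if $\mathbb EY\le C_Rp^{-c}$. Smallness is preserved under multiplication by $C_R$ and under fixed powers in $(0,1]$.

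### B. Proofs of lemmas and theorems

**Proof of Lemma III.1.** Subtract the known term $f_0$. For the upper bound, translate an estimator of $Q$ by $\Psi\Phi^+y$. When $\lambda(u)<\infty$, the added error is $\|\Psi\Phi^+w\|$. Its mean is at most $\lambda(u)$, because $\operatorname{Cov}(w)\preceq I$.

For the lower bound, recall that $d_W$ dominates the distance between means. Centering $\hat P$ therefore gives an estimator of $Q$ with at most twice the error, so $r(\Phi,u)\ge r(\Phi)/2$.

Next take $Q=\mathcal N(0,I)$ and the prior $\alpha\sim\mathcal N(0,a I)$. The posterior of $\Psi\alpha$ is Gaussian with covariance $\Sigma_a=\Psi(\Phi^\top\Phi+I/a)^{-1}\Psi^\top$. Jensen's inequality, applied to the absolute errors of the coordinates, shows that any estimator of $\Psi\alpha$ has mean error at least $\sqrt{(2/\pi)\operatorname{tr}\Sigma_a}$. As $a\to\infty$, the trace tends to $\lambda(u)^2$. Thus $r(\Phi,u)\ge\lambda(u)/2$. ∎

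**Proof of Lemma III.2.** We use two known facts. For any law on a unit cube, the empirical measure of $N$ samples has expected $d_W$-error at most $C\epsilon_n(N)$ [20, Theorem 3]. Two independent uniform samples of size $N$ on a unit cube have empirical measures at expected distance at least $c\,\epsilon_n(N)$ [19], [20, Section 7].

Partition $\mathbb R^n$ into unit cubes $S$, and let $N_S$ be the number of samples in $S$. Use a superscript $S$ for conditioning on $S$. Testing against 1-Lipschitz functions with $f(0)=0$ gives

$$d_W(Q_N,Q)\le\sum_S\Big(|Q_N(S)-Q(S)|\sup_{x\in S}\|x\|+\frac{N_S}N\,d_W(Q_N^S,Q^S)\Big).$$

Since $\sqrt j\,\epsilon_n(j)$ is nondecreasing, $(j/N)\,\epsilon_n(j)\le\sqrt{j/N}\,\epsilon_n(N)$ for $1\le j\le N$. The expectation is therefore at most

$$C\epsilon_n(N)\sum_S\sqrt{Q(S)}\,\Big(1+\sup_{x\in S}\|x\|\Big).$$

By the sub-Gaussian tails, this sum is bounded uniformly over $\mathcal Q$.

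The least-squares residuals are $w-Hw$. Their empirical measure is within $\|Hw\|/\sqrt T$ of $Q_T$, and $\mathbb E\|Hw\|^2\le p$. This proves the upper bound on $r(\Phi)$.

For the lower bound, set $\alpha=0$. Draw $v_1,\dots,v_{2T}$ uniformly from $[0,n^{-1/2}]^n$, and let $Q\in\mathcal Q$ be uniform on the points $\pm v_j$. The data involve at most $T$ indices $j$. Redraw $T$ of the unused points to obtain $Q'$. The pairs $(\text{data},Q)$ and $(\text{data},Q')$ have the same law, so

$$2\,\mathbb E\,d_W(\hat Q,Q)\ge\mathbb E\,d_W(Q,Q').$$

Taking absolute values of coordinates is a 1-Lipschitz map. Hence $d_W(Q,Q')$ is at least half the distance between the empirical measures of the $T$ old and the $T$ new points. The second fact completes the proof. ∎

**Proof of Theorem IV.1.** We use disturbances supported on the first axis, so we may take $n=1$. The data form $p$ groups, with $y_k=\alpha_i+w_k$ in group $i$. We first construct laws $Q_0,Q_1\in\mathcal Q$ and two priors on $\alpha$ such that:

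- for some $a_0$, the law $Q_\iota$ is supported on $a_0+\iota s/2+s\mathbb Z$, for $\iota=0,1$;
- the resulting mixture laws $\mathsf P_0,\mathsf P_1$ of the data are within $0.01$ in total variation.

*Case $T>2p$.* Put $\Lambda:=\ln(1600p)$ and $b:=\pi^2/s^2=3T\Lambda/p$. Every group size $N$ satisfies $N+1\le3T/p$, so $b\ge(N+1)\Lambda$. For $a>0$, Poisson summation gives

$$\sum_{z\in z_0+s\mathbb Z}e^{-a(z-x)^2}=\frac{\sqrt{\pi/a}}{s}\,\Theta_a(x-z_0),\qquad \Theta_a(x):=1+2\sum_{l\ge1}e^{-bl^2/a}\cos\frac{2\pi lx}{s}.$$

If $b/a\ge\Lambda$, then $|\ln\Theta_a|\le4e^{-b/a}$.

Let $Q_\iota$ give mass proportional to $e^{-z^2}$ to each $z\in\iota s/2+s\mathbb Z$. Then

$$\mathbb E_{Q_\iota}e^{tw}=e^{t^2/4}\,\frac{\Theta_1(t/2-\iota s/2)}{\Theta_1(-\iota s/2)}.$$

We have $\Theta_1'(-\iota s/2)=0$. Since $b>14$, we also have $\Theta_1\ge1/2$ and $|\Theta_1''|\le8\sum_lbl^2e^{-bl^2}\le1$. The ratio is therefore at most $1+t^2/4\le e^{t^2/4}$, so $Q_\iota\in\mathcal Q$.

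Under hypothesis $\iota$, draw the $\alpha_i$ independently from $Q_\iota$. All observations then lie in $s\mathbb Z$ under both hypotheses. A group with observations $y_1,\dots,y_N$ has probability

$$\Big(\frac{\sqrt\pi}{s}\,\Theta_1(\iota s/2)\Big)^{-(N+1)}\sum_{z\in\iota s/2+s\mathbb Z}\exp\Big(-z^2-\sum_{j=1}^N(y_j-z)^2\Big).$$

Complete the square, with $\bar y:=\sum_jy_j/(N+1)$. The likelihood ratio of the group is

$$\Big(\frac{\Theta_1(s/2)}{\Theta_1(0)}\Big)^{N+1}\frac{\Theta_{N+1}(\bar y)}{\Theta_{N+1}(\bar y-s/2)}.$$

The modulus of its logarithm is at most

$$8(N+1)e^{-(N+1)\Lambda}+8e^{-\Lambda}\le16e^{-\Lambda}=\frac1{100p}.$$

The groups are independent, so $|\ln(d\mathsf P_0/d\mathsf P_1)|\le0.01$. This gives the total variation bound, with $a_0=0$.

*Case $T\le2p$.* Let $Q_0$ give masses $3/4$ and $1/4$ to the points $-1/4$ and $3/4$, and let $Q_1$ be its mirror image. Both lie in $\mathcal Q$ by Hoeffding's lemma, and the support condition holds with $a_0=-1/4$. Under both hypotheses, draw the $\alpha_i$ independently and uniformly from $\{j/2\mid 1\le j\le300p\}$.

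For a group of size two,

$$(\alpha_i+w_1,\ \alpha_i+w_2)=(\alpha_i'-w_2,\ \alpha_i'-w_1),\qquad\alpha_i':=\alpha_i+w_1+w_2.$$

Under hypothesis $0$, the pair $(-w_2,-w_1)$ has law $Q_1\otimes Q_1$. Given this pair, $\alpha_i'$ follows the prior shifted by at most three grid points. The total variation for the group is thus at most $3/(300p)$. For a group of size one, use $\alpha_i'=\alpha_i+2w_1$ and the disturbance $-w_1$. Summing over the groups gives $0.01$.

*Conclusion.* The supports imply $d_W(Q_0,Q_1)\ge s/2$. By the triangle inequality, the two Bayes risks of any $\hat Q$ sum to at least $0.99\,s/2$. This proves part 1.

If $Q_0$ and $Q_1$ are translated with relative shift $d$, their distance is at least $\max\{\|d\|,\,s/2-\|d\|\}\ge s/4$, since both have zero mean. Under $\mathsf P_\iota$, a valid set contains a translate of $Q_\iota$ with probability at least $1-\beta$. Under $\mathsf P_0$, it therefore contains translates of both laws with probability at least $0.99-2\beta$. Some value of $\alpha$ attains at least this probability, which proves part 2.

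For part 3, take $\ell(u,x):=u\,\big(\operatorname{dist}(x_1,a_0+s\mathbb Z)-s/4\big)$, where $x_1$ is the first coordinate. The regret is $(1-u)s/4$ under $Q_0$ and $(1+u)s/4$ under $Q_1$. Every controller satisfies $\mathsf P_0(u\le0)+\mathsf P_1(u>0)\ge0.99$, and the claim follows. ∎

**Proof of Lemma V.1.** We first compare the laws of the residuals. The matrix that maps $w$ to $(\rho_k)_{k\in\mathcal K}$ has norm at most $2$. Its block rows have squared Frobenius norm $\operatorname{tr}\Pi_{kk}^{-1}\le2n$. By Lemma A.2, the criterion of Step 1 has mean at most $C_R/T$ at $Q'=Q$.

Put $\Delta:=\mathcal F\mathcal R(\tilde Q)-\mathcal F\mathcal R(Q)$. By the minimality of $\tilde Q$, we get $\mathbb E\|\Delta\|^2_{L^2(\mathbb B_{4R})}\le C_R/T$. As $\Delta$ is $C$-Lipschitz and bounded by $2$,

$$Z_0:=\sup_{\mathbb B_{4R}}|\Delta|\le C\,\|\Delta\|_{L^2(\mathbb B_{4R})}^{2/(n+2)}.$$

Thus $Z_0$ is small.

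Next we pass to moment generating functions, denoted by $M_\mu$. For a unit vector $v$, let

$$F(z):=M_{\mathcal R(\tilde Q)}(zv)-M_{\mathcal R(Q)}(zv).$$

This function is entire, and $|F(z)|\le2e^{|z|^2}$ by (3). On the imaginary diameter of $\{|z|\le4R\}$, it is bounded by $Z_0$. Both laws have zero mean, so $F(0)=F'(0)=0$. Lemma A.1(a) and the Schwarz lemma give $|F(z)|\le Z_1|z|^2$ for $|z|\le2R$, where $Z_1:=C_RZ_0^{1/3}$. At real arguments both generating functions are at least $1$. Hence

$$|\ln M_{\mathcal R(\tilde Q)}(t)-\ln M_{\mathcal R(Q)}(t)|\le Z_1\|t\|^2,\qquad t\in\mathbb B_{2R}. \tag{7}$$

We now invert $\mathcal R$ by a contraction, in the spirit of the characterization theorems for linear forms [17]. Put $\psi_{Q'}:=\ln M_{Q'}$ and

$$D:=\sup_{0<\|t\|\le2R}\frac{|\psi_{\tilde Q}(t)-\psi_Q(t)|}{\|t\|^2}\le\frac12.$$

For every $Q'\in\mathcal Q$,

$$\ln M_{\mathcal R(Q')}(t)=\psi_{Q'}(t)+\ln\operatorname*{avg}_{k\in\mathcal K}\exp\sum_{j\ne k}\psi_{Q'}(B_{kj}^\top t).$$

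By (3), the points $B_{kj}^\top t$ stay in $\mathbb B_{2R}$, and the last term changes by at most $D\|t\|^2/(1+\eta/2)$ between $Q'=Q$ and $Q'=\tilde Q$. With (7), this gives $D\le Z_1+D/(1+\eta/2)$. So $D$ is small.

Finally, consider

$$G(z):=\prod_jM_{\tilde Q}(zL_j^\top v)-\prod_jM_Q(zL_j^\top v).$$

It is bounded by $2e^{2R^2}$ on $\{|z|\le2R\}$, and by $4R^2e^{2R^2}D$ on the real diameter. Apply Lemma A.1(a) at $z=\mathrm i\|\xi\|$, with $v$ the direction of $\xi$. This proves the lemma with $Z:=C_RD^{1/3}$. ∎

**Proof of Lemma V.2.** For an index set $S$, let $\Phi_S$ be the stack of the $\Phi_k$, $k\in S$, and let $H^S:=\Phi_S\Phi_S^+$. Assign each index independently and uniformly to one of $\mathcal I',\mathcal J_1,\mathcal J_2$. Given the other assignments, an index is as likely to fall in $\mathcal I'$ as in $\mathcal J_l$, and so is a pair of indices. Thus, for $\mathcal J=\mathcal J_1$ or $\mathcal J_2$,

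$$\mathbb E\sum_{k\in\mathcal I'}\operatorname{tr}H_{kk}^{\mathcal J\cup\{k\}}=\mathbb E\sum_{k\in\mathcal J}\operatorname{tr}H_{kk}^{\mathcal J}\le p,$$

$$\mathbb E\sum_{k\ne k'\in\mathcal I'}\|H_{kk'}^{\mathcal J\cup\{k,k'\}}\|_F^2=\mathbb E\sum_{k\ne k'\in\mathcal J}\|H_{kk'}^{\mathcal J}\|_F^2\le p.$$

By Markov's and Chebyshev's inequalities, some assignment has $|\mathcal I'|\ge T/4$ and makes the four sums on the left total at most $16p$. Fix such an assignment. Delete from $\mathcal I'$ each $k$ for which one of the two traces exceeds $128p/T$. The remaining set $\mathcal I$ has at least $T/8$ elements, and its traces are at most $128p/T\le1/4$.

Fix $\mathcal J=\mathcal J_l$. For $k\in\mathcal I$ we have $\ker\Phi_{\mathcal J}\subseteq\ker\Phi_k$, since otherwise $H_{kk}^{\mathcal J\cup\{k\}}$ would have the eigenvalue $1$. So $A=A^{(l)}:=\Phi_{\mathcal I}\Phi_{\mathcal J}^+$ satisfies $A\Phi_{\mathcal J}=\Phi_{\mathcal I}$.

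Put $G:=AA^\top$, and let the columns of $U$ be an orthonormal basis of the range of $\Phi_{\mathcal J}$. For $S\subseteq\mathcal I$, let $W$ consist of the block rows of $AU$ indexed by $S$. The columns of $\binom UW$ span the range of $\Phi_{\mathcal J\cup S}$, and $WW^\top=G_{SS}$. Therefore

$$H^{\mathcal J\cup S}_{SS}=W(I+W^\top W)^{-1}W^\top=I-(I+G_{SS})^{-1}. \tag{8}$$

With $S=\{k\}$, this gives

$$\sum_j\|A_{kj}\|_F^2=\operatorname{tr}G_{kk}\le\tfrac43\cdot\frac{128p}{T}\le\min\{h,1/3\}.$$

With $S=\{k,k'\}$, write $E$ for the matrix (8). Since $\|G_{SS}\|\le2/3$, we have $I-E\succeq\frac35I$. The off-diagonal block of $(I+G_{SS})(I-E)=I$ reads

$$G_{kk'}=(I+G_{kk})\,E_{kk'}\,(I-E_{k'k'})^{-1}.$$

Hence $\|G_{kk'}\|_F\le3\|E_{kk'}\|_F$. Summing over all blocks gives $\|A\|^4\le\|G\|_F^2\le Th^2+144p\le Cp$. ∎

**Proof of Lemma V.3.** Fix $k$ and $\xi$, and let $F_l(t):=\mathbb E\exp(\mathrm it\,\xi^\top z_k^{(l)})$ under $Q'$. These functions are entire, with $F_l(0)=1$ and $|F_l|\le e^{8\|\xi\|^2}$ on $\{|t|\le4\}$. Since $\mathcal J_1$ and $\mathcal J_2$ are disjoint, $\chi^{Q'}_{k,\theta}(\xi)=F_1(\theta)F_2(1-\theta)$. By Jensen's inequality and Lemma A.1(b),

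$$\int_0^1|\chi^{Q'}_{k,\theta}(\xi)|^2d\theta\ge\exp\Big(2\int_0^1\ln|F_1|+2\int_0^1\ln|F_2|\Big)\ge e^{-224\|\xi\|^2}.\qquad∎$$

**Proof of Theorem V.1.** We show that, for $q\ge1$ and any $R\ge1$, the estimators in items 2 and 3 of the procedure satisfy

$$\mathbb E\,d_W(\hat Q,Q)\le C\epsilon_n(T)+C\sqrt{p/T}\,\big(R^{-1}+e^{C_0R^2}q^{-c_0}\big), \tag{9}$$

with constants $C_0,c_0>0$ that depend only on $n$ and $\eta$.

*Case $T<512p$.* Let $g:=(\mathcal F\tilde Q-\mathcal FQ)\,\omega(\cdot/R)$. By Lemma V.1, $\|g\|_{L^2}\le C_RZ$. Moments of each fixed order are bounded on $\mathcal Q$, so $\|g\|_{H^{2m}}\le C_R$. Then (5) and (6) give $d_W(\tilde Q,Q)\le C/R+C_RZ^{1/2}$. Since $p/T>1/512$ and $q\le p$, this implies (9).

*Case $T\ge512p$.* Now $h<1$ and $d_W(\hat Q,Q)\le2\|\mu_{\tilde Q}-Q\|_*$. By Lemma V.3, all derivatives of $\kappa^{Q'}_{k,\theta}$ up to order $2m$ are bounded by $C_R$, uniformly in $Q'$, $k$ and $\theta$. Define

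$$g_k(\xi):=\int_0^1e^{\mathrm i\xi^\top z_{k,\theta}}\,\kappa^Q_{k,\theta}(\xi)\,d\theta-\omega(\xi/R),\qquad \bar g:=\operatorname*{avg}_{k\in\mathcal I}g_k .$$

Each $g_k$ vanishes at $0$ and outside $\mathbb B_R$. Its derivatives up to order $2m$ are bounded by $C_RY_k$, where $Y_k:=(1+\|z_k^{(1)}\|+\|z_k^{(2)}\|)^{2m}$ and $\mathbb EY_k^2\le C$. By the definition of $\Gamma^Q$, we have $\mathbb E\,\bar g(\xi)=0$.

Let $Q_{\mathcal I}$ be the empirical measure of $(w_k)_{k\in\mathcal I}$. Then $\mu_Q=\nu_1+\nu_2+\nu_3$, where

$$\mathcal F\nu_1(\xi)=\mathcal FQ_{\mathcal I}(\xi)\,\omega(\sqrt h\,\xi/R),\qquad \mathcal F\nu_2(\xi)=\mathcal FQ(\xi)\,\bar g(\sqrt h\,\xi),$$

$$\mathcal F\nu_3(\xi)=\operatorname*{avg}_{k\in\mathcal I}\big(e^{\mathrm i\xi^\top w_k}-\mathcal FQ(\xi)\big)\,g_k(\sqrt h\,\xi).$$

We bound these three terms and then the effect of using the pilot.

*(i) Sampling and smoothing.* By (6) and Lemma III.2,

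$$\mathbb E\|\nu_1-Q\|_*\le C\epsilon_n(T)+C\sqrt h/R.$$

*(ii) Fluctuation of the prediction errors.* For fixed $\theta$, the matrix that maps $w$ to $(z_{k,\theta})_{k\in\mathcal I}$ has block rows of Frobenius norm at most $1$. By Lemma V.2, its squared norm is at most $C\sqrt p/h\le C|\mathcal I|\,p^{-1/2}$. Lemma A.2 and Jensen's inequality in $\theta$ give $\mathbb E|\bar g(\xi)|^2\le C_Rp^{-1/2}$. Also $\mathbb E\|\bar g\|_{H^{2m}}\le C_R$. By (5) and Cauchy–Schwarz,

$$\mathbb E\|\nu_2\|_*\le C_R\sqrt h\,p^{-1/8}.$$

*(iii) Fluctuation of the disturbances.* Define

$$v_k(\xi):=-\mathrm i\,\omega\big(\xi/(2R)\big)\int_0^1\nabla g_k(t\xi)\,dt,\qquad V_k(x):=h^{(1-n)/2}\,\check v_k(x/\sqrt h).$$

Then $g_k(\xi)=\mathrm i\xi^\top v_k(\xi)$, so the transform of $-\operatorname{div}V_k$ is $g_k(\sqrt h\,\xi)$. Since $h<1$,

$$\int(1+\|x\|^2)^m\|V_k\|^2dx\le h^{1-n/2}\|v_k\|_{H^m}^2\le C_R\,h^{1-n/2}Y_k^2 .$$

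The measure $\nu_3$ has density $-\operatorname{div}V$, where

$$V:=\operatorname*{avg}_{k\in\mathcal I}\big[V_k(\cdot-w_k)-Q*V_k\big].$$

Integration by parts and Cauchy–Schwarz give

$$\|\nu_3\|_*^2\le\Big(\int\|V\|\,dx\Big)^2\le C\int(1+\|x\|^2)^m\|V\|^2dx.$$

Condition on the disturbances indexed by $\mathcal J_1\cup\mathcal J_2$. The fields $V_k$ are then fixed, and the summands of $V$ are independent and centered. Using $1+\|x+w\|^2\le2(1+\|x\|^2)(1+\|w\|^2)$, we obtain $\mathbb E\|\nu_3\|_*^2\le C_Rh^{1-n/2}/|\mathcal I|$. Hence

$$\mathbb E\|\nu_3\|_*\le C_R\sqrt h\,(Th^{n/2})^{-1/2}\le C_R\sqrt h\,q^{-1/2}.$$

*(iv) Use of the pilot.* Lemma V.1 gives $|\chi^{\tilde Q}_{k,\theta}-\chi^Q_{k,\theta}|\le Z$ on $\mathbb B_R$ for all $k$ and $\theta$. With Lemma V.3, it follows that $|\kappa^{\tilde Q}_{k,\theta}-\kappa^Q_{k,\theta}|\le C_RZ$. This difference vanishes at the origin. Apply (5) to it, with $\mu$ the point mass at $\rho_{k,\theta}$, and average over $k$ and $\theta$:

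$$\|\mu_{\tilde Q}-\mu_Q\|_*\le C_R\sqrt h\,Z^{1/2}.$$

This bound holds for every realization, so the pilot need not be independent of the residuals.

Adding (i)–(iv) proves (9). Now choose $c_1:=c_0/(2C_0)$. If $c_1\ln q\ge1$, then $R^2=c_1\ln q$ makes the last factor in (9) equal to $R^{-1}+q^{-c_0/2}\le C/\sqrt{\ln(2+q)}$. Otherwise $q\le C$, and Lemma III.2 gives the claimed bound.

As in the proof of Lemma III.1, the translated center has expected error at most $\bar\epsilon+\lambda(u)$. Markov's inequality shows that the ball is valid. ∎

**Proof of Corollary V.1.** Lemma III.2 and Theorem IV.1 give the lower bound in (4). The upper bound follows from Theorem V.1 in each case:

- If $n\le2$, then $q=p$.
- If $n\ge3$ and $p\le T^{1-2/n}$, then $\sqrt{p/T}\le\epsilon_n(T)$.
- If $n\ge3$ and $p\ge T^{1-2/n+\eta}$, then $q\ge T^{n\eta/2}$, so $\ln(2+q)\ge c\ln(2+p)$.

If $T/p\to\tau>2$, then $q$ has the order of $p$ and $\epsilon_n(T)$ is negligible, so Theorems IV.1 and V.1 give the order $1/\sqrt{\ln p}$. If $\tau<2$, then Theorem IV.1 eventually applies with $s=1$. ∎
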